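\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\erm}{\widehat\theta_n}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Empirical risk minimization is optimal for\\
convex aggregation with general smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
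Let $\Lambda$ be the simplex of weights on a dictionary of cardinality $M$.
Consider any loss whose first and second partial derivatives in the weights
are bounded by $L$ and $\beta$. It need not be convex, and it need not be a
function of a real-valued prediction. Set $k=\min(\lceil\beta/L\rceil,M)$ and
$d=k\log(eM/k)$. We prove that empirical risk minimization over $\Lambda$,
based on $n$ observations, achieves the rate
\[
L\min\bigl(1,\sqrt{d/n}\bigr),
\]
and that this is the minimax rate. For convex losses, we prove that the
worst-case rate of an empirical minimizer is
$L\min(1,\sqrt{\log M/n}+d/n)$. All bounds are sharp up to absolute constants.
Thus of the order of $\log M$ observations suffice, whereas empirical
minimization is known to need of the order of $M$ for Lipschitz losses on the
simplex and for smooth losses on the Euclidean ball. We also obtain an
isomorphic inequality for all non-negative smooth losses, and the usual rate of
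the Lasso without generalized linear structure.
\end{abstract}

\section{Introduction and main results}

Let $Z,Z_1,\ldots,Z_n$ be i.i.d.\ random variables in a measurable space $\cZ$.
We write $Ph=\E h(Z)$ and $P_nh=n^{-1}\sum_{i}h(Z_i)$. A convex combination of
$M\ge2$ given objects is described by a point of the simplex
$\Lambda=\conv(e_1,\ldots,e_M)\subset\R^M$. The weights $\theta\in\Lambda$
incur an integrable loss $\ell_\theta(Z)$, and their risk and empirical risk are
\[
R(\theta)=P\ell_\theta\qquad\text{and}\qquad R_n(\theta)=P_n\ell_\theta .
\]
In \emph{convex aggregation}, one looks for data-dependent weights whose risk
exceeds $\min_\Lambda R$ by as little as possible. The obvious candidate is
\emph{empirical risk minimization} (ERM):
\[
\erm\in\argmin_{\theta\in\Lambda}R_n(\theta).
\]

For the squared loss $\ell_\theta(x,y)=(y-\sum_j\theta_jf_j(x))^2$, Tsybakov
\cite{Tsy} found the optimal rate. It is $M/n$ for $M\le\sqrt n$ and
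$\sqrt{\log(eM/\sqrt n)/n}$ for larger $M$. Lecu\'e \cite{Lec} proved that ERM
attains it in the bounded regression model. More generally, if the loss is a
Lipschitz function of one bounded real number $\sum_j\theta_jf_j(x)$, the
contraction principle gives ERM the rate $\sqrt{\log M/n}$. This logarithmic
dependence on $M$ is what allows very large dictionaries. We ask whether it is
due to the special form of these losses or to the geometry of the simplex.

The known results point to the form of the loss. Vector-valued versions of the
contraction principle pay a power of the number of outputs \cite{FR}. For
general convex Lipschitz losses, mirror descent still has the rate
$\sqrt{\log M/n}$ \cite{NJLS}, but ERM does not. Building on \cite{SSSS},
Feldman \cite{Fel} showed that on every $\ell_p$ ball, including $p=1$, an
empirical minimizer may have constant excess risk until $n$ is of the order of
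$M$. Carmon, Livni and Yehudayoff \cite{CLY} proved upper bounds that match his
up to a logarithm. Feldman also showed that smoothness does not help on the
Euclidean ball, and indicated that the construction can be adapted to other
$\ell_p$ norms (\cite{Fel}, Section~3.2). We show that $p=1$ is an exception:
on the simplex, smoothness alone restores the optimality of ERM.

We say that a continuously differentiable function $f:\R^M\to\R$ is
\emph{$(L,\beta)$-smooth} if
\begin{equation}\label{eq:smooth}
\|\nabla f(\theta)\|_\infty\le L
\quad\text{and}\quad
\|\nabla f(\theta)-\nabla f(\theta')\|_\infty\le\beta\|\theta-\theta'\|_1
\qquad\forall\theta,\theta'\in\Lambda .
\end{equation}
A loss is $(L,\beta)$-smooth, or convex, if $\theta\mapsto\ell_\theta(z)$ is so
for every $z$. For a twice continuously differentiable function, it is enough
that $|\partial_jf|\le L$ and $|\partial_i\partial_jf|\le\beta$ on $\Lambda$.
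Here are three examples in which $L$ and $\beta$ do not depend on $M$.
\begin{enumerate}
\item The dictionary lies in the unit ball of any normed space, and the loss is
any functional of $\sum_j\theta_jf_j$ with a bounded and Lipschitz derivative.
\item Conditional densities are pooled geometrically:
\[
\ell_\theta(x,y)=\log\int e^{\sum_j\theta_jf_j(x,y')}\,\nu(dy')
-\sum_j\theta_jf_j(x,y),
\]
where $|f_j|\le1$ and $\nu$ is a probability measure. This loss is convex and
$(2,1)$-smooth on any label space.
\item Bounded vector fields $v_j$ with two bounded derivatives are aggregated,
and the loss is a smooth function of the state at time one of
$\dot u=\sum_j\theta_jv_j(u)$. This loss is in general not convex.
\end{enumerate}
Our rates are expressed through the \emph{effective dimension}
\begin{equation}\label{eq:d}
d=k\log\Bigl(\frac{eM}{k}\Bigr),\qquad\text{where }
k=\min\bigl(\lceil\beta/L\rceil,M\bigr).
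\end{equation}
It increases from $\log(eM)$ for $\beta\le L$ to $M$ for $\beta\ge ML$.

\begin{main}\label{thm:A}
There are absolute constants $c_0,c_1>0$ with the following properties, for all
$n\ge1$, $M\ge2$ and $L,\beta>0$.

\emph{(i)} For every $(L,\beta)$-smooth loss, every law of $Z$ and every $x>0$,
with probability at least $1-e^{-x}$,
\[
R(\erm)-\min_\Lambda R\le
\sup_{\theta,\theta'\in\Lambda}(P-P_n)(\ell_\theta-\ell_{\theta'})
\le c_0L\sqrt{\frac{d+x}{n}} .
\]
The expectation of the supremum is at most $c_0L\sqrt{d/n}$.

\emph{(ii)} There is an $(L,\beta)$-smooth loss such that, for every procedure
$\bar\theta_n$ with values in $\Lambda$, there is a law of $Z$ under which,
with probability at least $1/7$,
\[
R(\bar\theta_n)-\min_\Lambda R\ge c_1L\min\bigl(1,\sqrt{d/n}\bigr).
\]
\end{main}

The excess risk never exceeds $2L$, so ERM is minimax optimal for all values of
the four parameters. When $\beta$ is of the order of $L$, the rate is
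$L\sqrt{\log M/n}$, as for linear losses. Convexity moves the effective
dimension to a term of order $1/n$.

\begin{main}\label{thm:B}
There are absolute constants $c_0,c_1>0$ with the following properties, for all
$n\ge1$, $M\ge2$ and $L,\beta>0$.

\emph{(i)} For every convex $(L,\beta)$-smooth loss, every law of $Z$ and every
$x>0$, with probability at least $1-3e^{-x}$, every empirical minimizer
satisfies
\[
R(\erm)-\min_\Lambda R\le c_0L\Bigl(\sqrt{\frac{\log M+x}{n}}+\frac dn\Bigr).
\]

\emph{(ii)} There are a convex $(L,\beta)$-smooth loss and a law of $Z$ such
that, with probability at least $1/7$, some empirical minimizer satisfies
\[
R(\erm)-\min_\Lambda R\ge
c_1L\min\Bigl(1,\sqrt{\frac{\log M}{n}}+\frac dn\Bigr).
\]
\end{main}

Hence, for $n\ge\log M$, all empirical minimizers share the optimal rate of
mirror descent exactly when $d$ is at most of the order of $\sqrt{n\log M}$.
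This allows $\beta/L$ to grow like $\sqrt{n/\log M}$.

The third result compares the empirical and actual risks multiplicatively. It
is an isomorphic property in the sense of \cite{BM}.

\begin{main}\label{thm:C}
There is an absolute constant $c_0$ with the following property. Let
$n,M\ge2$ and $\beta,\rho>0$. Assume that, for every $z$, the function
$\theta\mapsto\ell_\theta(z)$ is non-negative on $\R^M$, satisfies the second
inequality of \eqref{eq:smooth} on $\R^M$, and has $\ell_0(z)\le\beta\rho^2$.
Then, for $0<\varepsilon\le1$ and $x>0$, with probability at least $1-2e^{-x}$,
every $\theta$ with $\|\theta\|_1\le\rho$ satisfies
\[
|R(\theta)-R_n(\theta)|\le\varepsilon R(\theta)
+\frac{c_0\beta\rho^2}{\varepsilon^5}\,\frac{\log M\log n+x}{n}.
\]
\end{main}

Bounds of this kind were proved in \cite{SST}, with more logarithms, for smooth
functions of a real-valued prediction. For $\ell_\theta(z)=\ip{\theta}{z}^2$,
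Theorem~\ref{thm:C} is a restricted isometry property for bounded systems. We
claim no novelty in that case; see \cite{HR} and the more recent bounds
compared in \cite{Chen}. The lower bound of \cite{BLLMR} for Hadamard matrices
shows that the factor $\log n$ cannot be dropped. In
Corollary~\ref{cor:lasso}, Theorem~\ref{thm:C} supplies, for every smooth
convex loss with a curved risk, the restricted strong convexity that is used
in \cite{NRWY} to analyze the Lasso in generalized linear models.

Our starting point is a step in Lecu\'e's proof \cite{Lec}. He replaces the
empirical minimizer by a random sparse combination, following Maurey's
empirical method \cite{Pis}, and then averages the risks over this
randomization. Averaging remains accurate for a general smooth function,
although the random point is typically far from $\theta$ in $\ell_1$. This was
observed in \cite{ADFS,GGP} and used there to design distributed and private
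algorithms. Together with a union bound, it would give the rate
$(\log M/n)^{1/3}$ when $L=\beta=1$. To reach the exact rates we use all sample
sizes in Maurey's method at once. A jackknife expansion gives
Theorem~\ref{thm:A}, and an entropy inequality gives Theorems~\ref{thm:B}
and~\ref{thm:C}.

Throughout, $c$ denotes a positive absolute constant that may change from line
to line. The standard concentration and entropy inequalities that we use can be
found in \cite{BLM}.

\section{Preliminaries on Maurey's empirical method}

For $\theta\in\Lambda$, let $a_1,a_2,\ldots$ be i.i.d.\ vertices with
$\Pro_\theta[a_i=e_j]=\theta_j$, and let $\Theta_m=m^{-1}\sum_{i\le m}a_i$.
This point belongs to the set $\Lambda_m$ of averages of $m$ vertices. Since
$|\Lambda_m|=\binom{M+m-1}{m}\le(e+eM/m)^m$ and $k\le M$,
\begin{equation}\label{eq:count}
\log|\Lambda_m|\le m\log(2eM/k)\le 2md/k\qquad\text{for } m\ge k .
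\end{equation}
If $f$ is $(1/2)$-Lipschitz on $\Lambda$ for $\|\cdot\|_1$, changing one vertex
changes $f(\Theta_m)$ by at most $1/m$. The bounded differences and
Efron--Stein inequalities then give
\begin{equation}\label{eq:conc}
\Pro_\theta\bigl[|f(\Theta_m)-\E_\theta f(\Theta_m)|>u\bigr]\le2e^{-2mu^2}
\quad\text{and}\quad \operatorname{Var}_\theta f(\Theta_m)\le 1/m .
\end{equation}

\subsection{A jackknife expansion}

For $g\in\Lambda_{m+1}$ and $j$ such that $g_j>0$, deleting one copy of $e_j$
from $g$ gives the point $g^{(j)}=((m+1)g-e_j)/m$ of $\Lambda_m$. Define
\[
J_mf(g)=f(g)-\sum_{j:\,g_j>0}g_jf(g^{(j)}),\qquad g\in\Lambda_{m+1}.
\]
Up to a factor, this is Quenouille's estimate of bias \cite{Que}. A dyadic
telescoping sum related to the one below is used in \cite{GGP} to debias
gradients.

\begin{lemma}\label{lem:jack}
If $f$ satisfies the second inequality of \eqref{eq:smooth}, then
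$|J_mf|\le2\beta/m^2$. Moreover, for all $\theta\in\Lambda$ and $r\ge1$,
\begin{equation}\label{eq:jack}
f(\theta)=\E_\theta f(\Theta_r)+\sum_{m\ge r}\E_\theta J_mf(\Theta_{m+1}).
\end{equation}
In particular, $|\E_\theta f(\Theta_r)-f(\theta)|\le4\beta/r$.
\end{lemma}

\begin{proof}
We have $g^{(j)}-g=(g-e_j)/m$. These vectors have $\ell_1$ norm at most $2/m$,
and their average with weights $g_j$ is zero. When each $f(g^{(j)})$ is
expanded around $g$, the linear terms therefore cancel, and each remainder is
at most $(\beta/2)(2/m)^2$ in absolute value. This proves the first claim.

Deleting a uniformly chosen term from $a_1,\ldots,a_{m+1}$ leaves an i.i.d.\
sample of size $m$. Hence
$\E_\theta J_mf(\Theta_{m+1})=\E_\theta f(\Theta_{m+1})-\E_\theta f(\Theta_m)$.
The series telescopes, and $\E_\theta f(\Theta_m)\to f(\theta)$ by the law of
large numbers. Finally, $\sum_{m\ge r}m^{-2}\le2/r$.
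\end{proof}

The functions $J_mf$ do not depend on $\theta$, which enters \eqref{eq:jack}
only through probability measures on the finite sets $\Lambda_m$.

\subsection{An entropy inequality}

Let $H$ and $I$ denote Shannon entropy and mutual information, in natural
units, and put $t_j=2^{-j}$. A feature of $\theta$ that can be read from
$2^jm$ random vertices may have entropy of the order of $2^jm\log M$. The next
lemma says that this cannot happen at many scales at once. Its proof uses the
monotonicity behind Han's inequality \cite{Han}, in the same way as the
converse theorem for priority encoding in \cite{ABELS}.

\begin{lemma}\label{lem:entropy}
Let $T$ be a random point of $\Lambda$ with finitely many values, and let
$W_1,\ldots,W_K$ be functions of $T$. Given $T$, draw $(a_i)$ according to
$\Pro_T$. Then, for every $m\ge1$,
\[
\sum_{j=1}^Kt_jH(W_j)\le\log|\Lambda_{2m}|
+2\sum_{j=1}^Kt_jH(W_j\mid\Theta_{2^jm}).
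\]
\end{lemma}

\begin{proof}
Write $W_{\le j}=(W_1,\ldots,W_j)$ and $m_j=2^jm$. For $0\le j\le K$, let
$\varphi_j(r)=I(T;\Theta_r\mid W_{\le j})/r$. Given $\Theta_r$, the order of
$a_1,\ldots,a_r$ is uniform and independent of $T$. Therefore
\[
\varphi_j(r)=\frac1rI(T;a_1,\ldots,a_r\mid W_{\le j})
=\frac1r\sum_{i=1}^rH(a_i\mid a_1,\ldots,a_{i-1},W_{\le j})-H(a_1\mid T).
\]
The $a_i$ are exchangeable given $W_{\le j}$, and conditioning reduces entropy.
So the terms of the last sum are non-increasing in $i$, and $\varphi_j$ is
non-increasing.

Since $W_j$ is a function of $T$, the chain rule gives
$I(W_j;\Theta_r\mid W_{\le j-1})=r(\varphi_{j-1}(r)-\varphi_j(r))$. Using
$t_jm_j=m$, $\varphi_j(m_{j+1})\le\varphi_j(m_j)$ and $\varphi_K\ge0$, we get
\[
\sum_jt_jI(W_j;\Theta_{m_j}\mid W_{\le j-1})
=m\sum_j\bigl(\varphi_{j-1}(m_j)-\varphi_j(m_j)\bigr)
\le m\varphi_0(2m)\le\tfrac12\log|\Lambda_{2m}| .
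\]
On the other hand, $H(W_j)\le\sum_{i\le j}H(W_i\mid W_{\le i-1})$ and
$\sum_{j\ge i}t_j\le2t_i$. Hence
\[
\sum_jt_jH(W_j)\le2\sum_jt_jH(W_j\mid W_{\le j-1})
\le2\sum_jt_j\bigl(I(W_j;\Theta_{m_j}\mid W_{\le j-1})
+H(W_j\mid\Theta_{m_j})\bigr).
\]
The lemma follows from the last two displays.
\end{proof}

\subsection{An isomorphic property}

We apply Lemma~\ref{lem:entropy} to the level sets of a loss. Decompositions
into level sets are used for restricted isometries in \cite{HR}. A separate
union bound at each level would lose a factor equal to the number of levels,
and the lemma avoids this loss.

\begin{proposition}\label{prop:iso}
Let $(h_\theta)_{\theta\in\Lambda}$ be measurable functions from $\cZ$ to
$[0,1]$, continuous in $\theta$. Let $0<\lambda\le1$ and
$\delta=\lambda^2/256$, and let $m,K\ge1$ be integers. Assume that, for all
$\theta\in\Lambda$, $z\in\cZ$ and $1\le j\le K$,
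\begin{equation}\label{eq:hyp}
\Pro_\theta\bigl[\,|h_{\Theta_{2^jm}}(z)-h_\theta(z)|
>\delta\max(h_\theta(z),t_j)\,\bigr]\le\eta_j .
\end{equation}
Set $\Gamma=\log|\Lambda_{2m}|+nt_K+6n\sum_{j\le K}t_j\sqrt{\eta_j}$. Then, for
every $x>0$, with probability at least $1-2e^{-x}$,
\[
|Ph_\theta-P_nh_\theta|\le\lambda(Ph_\theta+P_nh_\theta)
+\frac{2(\Gamma+x)}{\lambda n}\qquad\forall\theta\in\Lambda .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: symmetrization.} Let $\sigma$ be uniform on $\{-1,1\}^n$. For
$\mathbf z\in\cZ^n$, consider the offset process (cf.\ \cite{LRS})
\[
V=V(\sigma,\mathbf z)=\max_{\theta\in\Lambda}
\sum_{i=1}^n(\sigma_i-\lambda)h_\theta(z_i).
\]
It is enough to prove that
\begin{equation}\label{eq:goal}
\log\E_\sigma e^{\lambda V}\le\Gamma\qquad\text{for every }\mathbf z .
\end{equation}
Indeed, let $U=n\sup_\theta(\pm(P-P_n)h_\theta-\lambda(P+P_n)h_\theta)$, with
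either sign. Let $\mathbf Z'$ be an independent copy of the sample $\mathbf Z$.
Jensen's inequality, random exchanges of $Z_i$ with $Z_i'$, and the
Cauchy--Schwarz inequality give
\[
\E e^{\lambda U/2}\le
\E e^{\lambda(V(\sigma,\mathbf Z')+V(-\sigma,\mathbf Z))/2}\le e^\Gamma .
\]
Markov's inequality, applied for both signs, then yields the proposition.

\emph{Step 2: reduction to entropies.} Fix $\mathbf z$. Let $Q$ be the law on
$\{-1,1\}^n$ with density $q=e^{\lambda V}/\E_\sigma e^{\lambda V}$ with
respect to the uniform law, and let $\Delta=\E_Q\log q\ge0$. Choose a maximizer
$T=T(\sigma)$ in the definition of $V$, and put $y_i=h_T(z_i)$. Then
\begin{equation}\label{eq:gibbs}
\log\E_\sigma e^{\lambda V}
=\E_Q\sum_i(\lambda\sigma_i-\lambda^2)y_i-\Delta .
\end{equation}
From now on, probabilities and entropies refer to $\sigma\sim Q$ and to
vertices drawn from $\Pro_T$.

For $w\in\{0,1\}^n$, let $\psi(\sigma,w)=\sum_i(\lambda\sigma_i-\lambda^2/2)w_i$,
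so that $\E_\sigma e^{\psi(\sigma,w)}\le1$. Let $W=W(\sigma)\in\{0,1\}^n$ have
law $\pi$. By Jensen's inequality (cf.\ \cite{RZ}),
\begin{equation}\label{eq:select}
\E_Q\psi(\sigma,W)-H(W)-\Delta
=\E_Q\log\frac{\pi(W)e^{\psi(\sigma,W)}}{q}
\le\log\sum_w\pi(w)\E_\sigma e^{\psi(\sigma,w)}\le0 .
\end{equation}
For $u\in[1,2]$, let $W_j^u=(\one\{y_i>ut_j\})_{i\le n}$. This is a function of
$T$, and
\[
y_i=\min(y_i,t_K)+\sum_{j=1}^Kt_j\int_1^2W^u_{j,i}\,du .
\]
We apply \eqref{eq:select} to each $W_j^u$. Since $\sum_jt_j\le1$, it follows
from \eqref{eq:gibbs} that
\begin{equation}\label{eq:levels}
\log\E_\sigma e^{\lambda V}\le nt_K+\int_1^2\sum_jt_jH(W_j^u)\,du
-\frac{\lambda^2}{2}\sum_i\E_Qy_i .
\end{equation}

\emph{Step 3: reading the level sets from random vertices.} Fix $i,j,u$. Write
$y=y_i$, $t=t_j$, $\Theta=\Theta_{2^jm}$ and $\hat y=h_\Theta(z_i)$, and
consider the events
\[
E=\{|\hat y-y|>\delta\max(y,t)\},\qquad A=\{|\hat y-ut|\le4\delta t\}.
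\]
The event $A$ is determined by $\Theta$, and $\Pro[E]\le\eta_j$ by
\eqref{eq:hyp}. Suppose that $E$ does not occur, and recall that
$\delta\le1/16$.
\begin{itemize}
\item If $y\ge4t$, then $\hat y\ge3t$. So $A$ does not occur, and both $y$ and
$\hat y$ exceed $ut$.
\item If $y<4t$, then $|\hat y-y|\le4\delta t$. Outside $A$, the numbers $y$
and $\hat y$ lie on the same side of $ut$. On $A$, we have
$|y-ut|\le8\delta t$.
\end{itemize}
Thus $W^u_{j,i}=\one\{\hat y>ut\}$ outside $E\cup A$. A Bernoulli variable with
mean $p$ has entropy at most $\min(2\sqrt p,1)$. Conditioning on $\one_E$
therefore gives
\[
H(W^u_{j,i}\mid\Theta)\le H(\one_E)+\Pro[E]+\Pro[A\setminus E]
\le3\sqrt{\eta_j}+\Pro\bigl[|y_i-ut_j|\le8\delta t_j\bigr].
\]
For every $y\ge0$,
\[
\sum_jt_j\int_1^2\one\{|y-ut_j|\le8\delta t_j\}\,du
\le16\delta\sum_jt_j\one\{t_j\le2y\}\le64\delta y .
\]
By Lemma~\ref{lem:entropy} and the subadditivity of entropy over $i$,
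\[
\int_1^2\sum_jt_jH(W^u_j)\,du\le\log|\Lambda_{2m}|
+6n\sum_jt_j\sqrt{\eta_j}+128\delta\sum_i\E_Qy_i .
\]
Since $128\delta=\lambda^2/2$, this and \eqref{eq:levels} prove
\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{thm:A}}

\subsection{The upper bound}

The first inequality in (i) follows from the definition of $\erm$. After
subtracting $\ell_{e_1}$ from the loss, we may assume that $|\ell_\theta|\le2L$.
By the bounded differences inequality, it is enough to show that
\begin{equation}\label{eq:ULLN}
\E\sup_{\theta\in\Lambda}|(P-P_n)\ell_\theta|\le cL\sqrt{d/n}.
\end{equation}
If $\beta>ML$, then $d=M$. In this case \eqref{eq:ULLN} follows from Dudley's
entropy integral, because the loss is $L$-Lipschitz and, for $0<t\le1$, the
simplex has a $t$-net in $\ell_1$ with at most $(3/t)^M$ points.

Assume now that $\beta\le ML$, so that $\beta\le kL$. For $g\in\Lambda_{m+1}$,
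let $h_{m,g}(z)$ be the value $J_mf(g)$ for the function
$f(\theta)=\ell_\theta(z)$. By Lemma~\ref{lem:jack}, $|h_{m,g}|\le2\beta/m^2$,
so the series \eqref{eq:jack} converges uniformly in $z$. We apply $P-P_n$ to
this series with $r=k$, and bound each average by a maximum:
\[
\sup_{\theta\in\Lambda}|(P-P_n)\ell_\theta|
\le\max_{g\in\Lambda_k}|(P-P_n)\ell_g|
+\sum_{m\ge k}\max_{g\in\Lambda_{m+1}}|(P-P_n)h_{m,g}| .
\]
For $N$ functions bounded by $b$, Hoeffding's lemma bounds the expected maximum
by $b\sqrt{2\log(2N)/n}$. By \eqref{eq:count}, $\log(2|\Lambda_m|)\le3md/k$ for
$m\ge k$. Since $m+1\le2m$ and $\sum_{m\ge k}m^{-3/2}\le3/\sqrt k$, the
left-hand side of \eqref{eq:ULLN} is at most
\[
2L\sqrt{\frac{6d}{n}}+\sum_{m\ge k}\frac{2\beta}{m^2}\sqrt{\frac{12md}{kn}}
\le\Bigl(5L+\frac{21\beta}{k}\Bigr)\sqrt{\frac dn}\le26L\sqrt{\frac dn}.
\]

\subsection{The lower bound}\label{sec:lowerA}

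We first choose a family $\cS$ of $N\ge2$ subsets of $\{1,\ldots,M\}$, all of
the same size $s$, such that
\begin{equation}\label{eq:pack}
|S\cap S'|\le s/2\quad\text{for }S\ne S',\qquad\text{and}\qquad\log N\ge cd .
\end{equation}
If $k<64$, we take the $M$ singletons. If $k\ge64$, we take
$s=2\lfloor k/64\rfloor$, so that $k/64\le s\le k/32\le\beta/L$. A uniformly
chosen set of size $s$ meets a given one in at least $s/2$ points with
probability at most $2^s(s/M)^{s/2}$. A maximal family with the first property
in \eqref{eq:pack} therefore has $N\ge(M/(4s))^{s/2}\ge(8M/k)^{s/2}$ members.
In particular, $N\ge8$ and $\log N\ge d/128$. In both cases we put
$\theta_S=\one_S/s\in\Lambda$.

Next we construct functions $\phi_S\ge0$ with $\phi_S(\theta_S)=1$ and
$\sum_S\phi_S\le1$ on $\Lambda$, such that the loss
\begin{equation}\label{eq:bumploss}
\ell_\theta(z)=-b\sum_{S\in\cS}z_S\phi_S(\theta),\qquad
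z\in\{-1,1\}^{\cS},\quad b=L/5200,
\end{equation}
is $(L,\beta)$-smooth. For singletons, we take $\phi_{\{j\}}(\theta)=\theta_j$.
Otherwise, we let
\[
q_S(\theta)=\frac1s\sum_{j\in S}(1-s\theta_j)_+^2
\qquad\text{and}\qquad\phi_S=(1-25q_S)_+^2 .
\]
By the Cauchy--Schwarz inequality,
$\sum_{j\in S}(1/s-\theta_j)_+\le\sqrt{q_S(\theta)}$. If $q_S(\theta)$ and
$q_{S'}(\theta)$ were both at most $1/25$ with $S\ne S'$, we would get
$\sum_{j\in S\cup S'}\theta_j\ge3/2-2/5>1$. So the $\phi_S$ have disjoint
supports in $\Lambda$. The function $q_S$ is $(2,2s)$-smooth, and
$\nabla\phi_S=-50(1-25q_S)_+\nabla q_S$. Hence $\phi_S$ is
$(100,5000+100s)$-smooth. At most two of the $\phi_S$ contribute to the
difference between the gradients of \eqref{eq:bumploss} at two given points.
As $s\ge2$, this loss is $(100b,5200sb)$-smooth, and hence $(L,\beta)$-smooth.

Let $P_0$ be the uniform law on $\{-1,1\}^\cS$. Let $P_S$ have density
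$1+\alpha z_S$ with respect to $P_0$, where
$\alpha=\min(1,\sqrt{\log N/(2n)})$. Under $P_S$, the excess risk of $\theta$ is
$b\alpha(1-\phi_S(\theta))$. The events $A_S=\{\phi_S(\bar\theta_n)>1/2\}$ are
disjoint, so $P_0^{\otimes n}(A_S)\le1/N$ for some $S$. For this $S$, the
Cauchy--Schwarz inequality gives
\[
P_S^{\otimes n}(A_S)\le\sqrt{(1+\alpha^2)^n/N}\le N^{-1/4}\le6/7 .
\]
Outside $A_S$, the excess risk is at least $b\alpha/2$. By \eqref{eq:pack},
this proves (ii).

\section{Proof of Theorem \ref{thm:B}}

Let $\theta^*$ minimize $R$ over $\Lambda$. Following \cite{CLY}, we separate
the linear part of the excess loss from the Bregman divergence
\begin{equation}\label{eq:breg}
D_\theta=\ell_\theta-\ell_{\theta^*}
-\ip{\nabla\ell_{\theta^*}}{\theta-\theta^*}.
\end{equation}
By convexity and \eqref{eq:smooth}, $h_\theta=D_\theta/(4L)$ takes its values
in $[0,1]$ and is $(1/2,\beta/(4L))$-smooth. We shall prove that, with
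probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:isoD}
PD_\theta\le8P_nD_\theta+\omega\quad\forall\theta\in\Lambda,\qquad
\text{where }\omega=cL\Bigl(\sqrt{\frac{\log M}{n}}+\frac{d+x}{n}\Bigr).
\end{equation}

Let us first deduce (i). By Hoeffding's inequality, with probability at least
$1-e^{-x}$,
\[
\xi:=\max_{j\le M}\bigl|(P-P_n)\ip{\nabla\ell_{\theta^*}}{e_j-\theta^*}\bigr|
\le2L\sqrt{\frac{2(\log(2M)+x)}{n}} .
\]
The optimality of $\theta^*$ gives
$G(\theta):=P\ip{\nabla\ell_{\theta^*}}{\theta-\theta^*}\ge0$ on $\Lambda$. If
$R_n(\theta)\le R_n(\theta^*)$, then $P_nD_\theta+G(\theta)\le\xi$, and so
\[
R(\theta)-R(\theta^*)=PD_\theta+G(\theta)
\le8\bigl(P_nD_\theta+G(\theta)\bigr)+\omega\le8\xi+\omega .
\]
This proves (i) when $x\le n$. For $x>n$, the trivial bound $2L$ suffices.

\subsection{The case $\beta\le ML$}

We apply Proposition~\ref{prop:iso} with $\lambda=1/3$, so that $\delta$ is an
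absolute constant. Let
\[
\kappa=\max\bigl(k,\lceil\sqrt{n/\log M}\rceil\bigr)\ge\beta/L,
\qquad m=\lceil2/\delta\rceil\kappa,
\]
and choose $K$ with $t_K\le1/\kappa$. By Lemma~\ref{lem:jack}, the mean of
$h_{\Theta_{2^jm}}(z)$ differs from $h_\theta(z)$ by at most
$\kappa t_j/m\le\delta t_j/2$. By \eqref{eq:conc} with $u=\delta t_j/2$,
condition \eqref{eq:hyp} holds with $\eta_j=2\exp(-\delta\kappa t_j)$. Since
$t_j=2(t_j-t_{j+1})$,
\[
\sum_jt_j\sqrt{\eta_j}\le2\sqrt2\int_0^\infty e^{-\delta\kappa t/2}\,dt
\le\frac c\kappa .
\]
Together with \eqref{eq:count}, this gives
$\Gamma/n\le c(\kappa d/(kn)+1/\kappa)$. We have $1/\kappa\le\sqrt{\log M/n}$.
Also, $\kappa\le k+\sqrt{n/\log M}$ and $d/k\le\log(eM)$, so that
$\kappa d/k\le d+c\sqrt{n\log M}$. The proposition gives
$Ph_\theta\le2P_nh_\theta+9(\Gamma+x)/n$, and \eqref{eq:isoD} follows.

\subsection{The case $\beta>ML$}

Here $d=M$, and only the Lipschitz property is needed. For $j\ge1$, take a
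$t_j$-net of $\Lambda$ in $\ell_1$ with at most $(3/t_j)^M$ points, and let
$\pi_j\theta$ be a point of the net closest to $\theta$. The set
$A_{j,\theta}=\{h_{\pi_j\theta}>3t_j/2\}$ satisfies
\[
\{h_\theta>2t_j\}\subset A_{j,\theta}\subset\{h_\theta>t_j\}.
\]
For a fixed set $A$, we have $\E e^{-nP_n(A)}\le e^{-nP(A)/2}$. So
$P(A)\le2P_n(A)+2u/n$ with probability at least $1-e^{-u}$. Take
$u=M\log(3/t_j)+j+x$ at level $j$. By a union bound, with probability at least
$1-e^{-x}$,
\[
P(h_\theta>2t_j)\le2P_n(h_\theta>t_j)+c(jM+x)/n
\qquad\forall j\ge1,\ \theta\in\Lambda .
\]
Every $y\in[0,1]$ satisfies $y\le2\sum_jt_j\one\{y>2t_j\}$ and
$\sum_jt_j\one\{y>t_j\}\le2y$. Multiplying the last display by $2t_j$ and
summing over $j$, we get $Ph_\theta\le8P_nh_\theta+c(M+x)/n$. This proves
\eqref{eq:isoD}.

\subsection{The lower bound}

With singletons, the loss \eqref{eq:bumploss} is linear. So, for every
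$\beta$, the argument of Section~\ref{sec:lowerA} gives the lower bound
$cL\min(1,\sqrt{\log M/n})$ with a convex loss. This proves (ii) if $k<64$. For
$k\ge64$, it remains to obtain the bound $cL\min(1,d/n)$.

We use a sparse version of Feldman's construction \cite{Fel}. Take the family
$\cS$ of \eqref{eq:pack}. For $z\subset\cS$, let
\[
F_z(v)=\max_{S\in z}\bigl(\ip{\one_S}{v}-\tfrac12\bigr)_+,\qquad
\ell_\theta(z)=L\min_{v\in\R^M}\Bigl(F_z(v)+\frac s2\|v-\theta\|_2^2\Bigr),
\]
with $F_\emptyset=0$. The minimum is a Moreau envelope. It is convex, and its
gradient is $s$-Lipschitz for the Euclidean norm. Moreover, this gradient is a
subgradient of $F_z$ at the minimizing $v$, so it lies in $[0,1]^M$. Since
$\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$ and $sL\le\beta$, the loss is
$(L,\beta)$-smooth. It also satisfies $0\le\ell_\theta(z)\le LF_z(\theta)$.

If $S\notin z$, then $\ell_{\theta_S}(z)=0$ by \eqref{eq:pack}. If $S\in z$,
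put $t=\ip{\one_S}{\theta_S-v}$, so that $t^2\le s\|v-\theta_S\|_2^2$. Then
\[
\ell_{\theta_S}(z)\ge L\min_{t\in\R}\bigl((1/2-t)_++t^2/2\bigr)=L/8 .
\]
Fix $S_0\in\cS$. Let $Z$ omit $S_0$ and contain each other $S$ independently
with probability $p=\min(1/2,\log(N-1)/(2n))$. Then
$\min_\Lambda R=R(\theta_{S_0})=0$. A given $S\ne S_0$ belongs to none of
$Z_1,\ldots,Z_n$ with probability $(1-p)^n\ge e^{-2pn}\ge1/(N-1)$, and these
$N-1$ events are independent. So one of them occurs with probability at least
$1-1/e$. The corresponding $\theta_S$ is an empirical minimizer, and
$R(\theta_S)\ge Lp/8\ge cL\min(1,d/n)$.

\section{Proof of Theorem \ref{thm:C} and consequences}

A step of length $|\partial_j\ell_\theta|/\beta$ along the $j$th axis decreases
the loss by at least $(\partial_j\ell_\theta)^2/(2\beta)$. As the loss is
non-negative, $\|\nabla\ell_\theta\|_\infty^2\le2\beta\ell_\theta$ (cf.\
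\cite{SST}). Thus $\sqrt{\ell_\theta}$ is $\sqrt{\beta/2}$-Lipschitz for
$\|\cdot\|_1$, and $\ell_\theta\le4\beta\rho^2$ when $\|\theta\|_1\le\rho$.

This ball is the image of the simplex of $\R^{2M}$ under
$w=(w',w'')\mapsto\rho(w'-w'')$. On that simplex, define
\[
h_w=\frac{\ell_{\rho(w'-w'')}}{4\beta\rho^2}\in[0,1].
\]
The gradient of $h$ is $(1/4)$-Lipschitz, and $\sqrt h$ is $(1/2)$-Lipschitz.
Fix $w$, $z$ and a sample size $r$, and let $\bar h=\E_w\sqrt{h_{\Theta_r}}$.
Lemma~\ref{lem:jack} and the variance bound in \eqref{eq:conc} give
$|\bar h^2-h_w|\le2/r$, whence $|\bar h-\sqrt{h_w}|\le\sqrt{2/r}$. By the tail
bound in \eqref{eq:conc}, with probability at least $1-2/n^2$,
\[
\bigl|\sqrt{h_{\Theta_r}}-\sqrt{h_w}\bigr|\le3\sqrt{\log n/r}.
\]
Take $\lambda=\varepsilon/4$, $\delta=\lambda^2/256$,
$m=\lceil81\delta^{-2}\log n\rceil$ and $r=2^jm$. The right-hand side is then
at most $\delta\sqrt{t_j}/3$, and so
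\[
|h_{\Theta_r}-h_w|\le\tfrac23\delta\sqrt{h_wt_j}+\tfrac19\delta^2t_j
\le\delta\max(h_w,t_j).
\]
Hence \eqref{eq:hyp} holds with $\eta_j=2/n^2$. Choosing $K$ with
$t_K\le1/n$, we get
\[
\Gamma\le2m\log(2M)+10\le c\varepsilon^{-4}\log M\log n .
\]
Since $P_nh_w\le Ph_w+|Ph_w-P_nh_w|$ and $\lambda\le1/2$,
Proposition~\ref{prop:iso} gives
\[
|Ph_w-P_nh_w|\le4\lambda Ph_w+\frac{4(\Gamma+x)}{\lambda n}
\]
for all $w$, with probability at least $1-2e^{-x}$. Multiplying by
$4\beta\rho^2$ proves Theorem~\ref{thm:C}.

\begin{corollary}\label{cor:lasso}
There is an absolute constant $c_0$ with the following property. Let
$n,M\ge2$, and let the loss be convex and satisfy the second inequality of
\eqref{eq:smooth} on $\R^M$. Let $\theta^*$ have at most $s\ge1$ non-zero
coordinates. Assume that $P\nabla\ell_{\theta^*}=0$, that
$\|\nabla\ell_{\theta^*}(Z)\|_\infty\le L$ a.s., and that for some $\mu,r_0>0$,
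\[
R(\theta)-R(\theta^*)\ge\mu\|\theta-\theta^*\|_2^2
\qquad\text{whenever }\|\theta-\theta^*\|_2\le r_0 .
\]
For $x>0$, set $\gamma=2L\sqrt{2(\log(2M)+x)/n}$ and $r=8\gamma\sqrt s/\mu$. If
\[
r\le r_0\qquad\text{and}\qquad n\ge c_0(\beta/\mu)\,s\,(\log M\log n+x),
\]
then, with probability at least $1-3e^{-x}$, every minimizer of
$R_n(\theta)+\gamma\|\theta\|_1$ is within Euclidean distance $r$ of
$\theta^*$.
\end{corollary}

\begin{proof}
We follow the usual argument \cite{NRWY}. By Hoeffding's inequality,
$\|P_n\nabla\ell_{\theta^*}\|_\infty\le\gamma/2$ with probability at least
$1-e^{-x}$. We intersect this event with that of Theorem~\ref{thm:C} for the
loss $v\mapsto D_{\theta^*+v}$ defined by \eqref{eq:breg}, with
$\rho=4r\sqrt s$ and $\varepsilon=1/2$.

Suppose that a minimizer is at distance more than $r$ from $\theta^*$. By
convexity, there is $v$ with $\|v\|_2=r$ such that the criterion is no larger
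at $\theta^*+v$ than at $\theta^*$. If $S$ is the support of $\theta^*$, then
\[
0\le P_nD_{\theta^*+v}\le\tfrac32\gamma\|v_S\|_1-\tfrac12\gamma\|v_{S^c}\|_1 .
\]
So $\|v\|_1\le4\|v_S\|_1\le\rho$ and $P_nD_{\theta^*+v}\le3\mu r^2/16$. But
$PD_{\theta^*+v}\ge\mu r^2$, and Theorem~\ref{thm:C} gives
$P_nD_{\theta^*+v}\ge\mu r^2/4$ when $c_0$ is large enough. This is a
contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:A} also applies to infinite dictionaries. Let $F$ be a totally
bounded subset of the unit ball of a normed space. Let the loss be continuously
differentiable, with a derivative that is bounded by $L$ and $\beta$-Lipschitz
on $\conv(F)$. Let $\pi_j$ be a nearest point map onto a smallest $2^{-j}$-net
of $F$, of cardinality $N_j$. For $f=\sum_aw_af_a\in\conv(F)$, put
$f^{(j)}=\sum_aw_a\pi_jf_a$. The increment $\ell_{f^{(j)}}-\ell_{f^{(j-1)}}$
depends only on the weights that $w$ induces on the pairs
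$(\pi_jf_a,\pi_{j-1}f_a)$, of which there are at most $N_j^2$. As a function of
these weights, it is bounded by $3t_jL$ and is $(3t_j(L+\beta),2\beta)$-smooth.
Applying Theorem~\ref{thm:A} to $\ell_{f^{(0)}}$ and to each increment gives
\[
\E\sup_{f,f'\in\conv(F)}(P-P_n)(\ell_f-\ell_{f'})
\le\frac{c(L+\beta)}{\sqrt n}\sum_{j\ge0}2^{-j/2}\sqrt{\log(eN_j)} .
\]
In particular, if $\log N_j\le cp(j+1)$ for some $p\ge1$, as for a
$p$-dimensional parametric dictionary, then ERM over $\conv(F)$ has the rate
$(L+\beta)\sqrt{p/n}$.
\end{remark}

\end{document}
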